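\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic,fullpage,hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sgn}{sgn}
\DeclareMathOperator{\Dec}{Dec}

\newtheorem{assn}{Assumption}
\newtheorem{dfn}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{thm}{Theorem}
\theoremstyle{remark}
\newtheorem{rmrk}{Remark}

\title{Exact Recovery and Optimal Error for Depth-2 Neural Networks Under Data Poisoning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider training a depth-2 single-filter network on symmetric inputs when each output can be distorted, with probability at most $\beta$, by an amount at most $\theta$. For this problem Karmakar, Mukherjee and Papamarkou proved an error bound of order $\theta/\sqrt{\delta}$ at confidence $1-\delta$, assuming four moments and a restriction on $\beta$. We show that there is no error floor at all, even for $\theta=\infty$, when $\beta$ is below the reciprocal of a condition number $\kappa$, up to a logarithmic factor. For independent isotropic patches of bounded kurtosis this allows a constant attack probability at every width. For independent Gaussian patches we reach every fixed $\beta<1/2$ in polynomial time. For arbitrary $\beta\le1$ we attain error $\beta\theta+\epsilon$ in a natural norm, at a cost logarithmic in $1/\delta$. The general results need no moment assumption. Finally, assuming the hardness of Learning With Errors, we prove that polynomial-time learners can improve neither the exponent of $\kappa$ nor the constant $1$ in front of $\beta\theta$.
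\end{abstract}

\section{Introduction}

A learning system can be attacked at test time, through perturbed inputs \cite{Sze}, or at training time, through poisoned data \cite{BNL}. For neural networks of finite width, few training algorithms come with a proof that they withstand the second kind of attack.

One of these is the Neuro-Tron algorithm of Karmakar, Mukherjee and Papamarkou \cite{KMP}. It learns the filter of a depth-2 network from an oracle that tosses a biased coin for every sample and, on heads, moves the output by at most $\theta$. Their main theorem guarantees parameter error $\theta/\sqrt{\delta\,c_{\rm trade\text{-}off}}$ with probability $1-\delta$. The constant $c_{\rm trade\text{-}off}$ depends on the attack probability and has to be positive. This guarantee does not improve with more data, and it becomes void as $\theta\to\infty$, however rare the attacks are. The authors ask for the dependence of the trade-off on the attack probability, and whether their moment assumption can be weakened.

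In this work we answer both questions. Rare attacks can be removed completely, whatever their size. Against frequent attacks the best worst-case error of an efficient learner is, under a standard cryptographic assumption, the product of the attack probability and the attack size.

\subsection{Related work}

Neuro-Tron descends from the Convotron algorithm of Goel, Klivans and Meka \cite{GKM}, which handles noise of conditional mean zero. Their observation that symmetry cancels the even part of the activation is also the starting point here. Bounded poisoning of a single gate was analyzed in \cite{KM}.

With $\theta=\infty$ the oracle is the Massart noise model for real outputs. For a linear function or a single ReLU gate, Diakonikolas, Park and Tzamos \cite{DPT} recover the weights exactly for every $\beta<1/2$ under mild non-degeneracy assumptions. Jeong, Needell and Rebrova \cite{JNR} give a streaming algorithm with nearly linear convergence for Gaussian-like inputs. These are the closest positive results, and for one gate they tolerate more noise than our general theorem. They use the fact that, where a gate is active, the sign of its clean residual is the sign of a linear function of the parameter error. This fails for a sum of gates. Recent algorithms for positive ReLU networks with Gaussian inputs \cite{DDWZ,Zhe} address prediction error. We know of no earlier exact recovery guarantee under Massart noise for the multi-gate class of \cite{KMP}.

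Linear regression with both observation noise and contaminated responses is studied in \cite{CKMY,DGKPX}. In particular, \cite{DGKPX} gives statistical query evidence that efficient learners cannot beat the product of the contamination rate and the noise level. The networks considered here have no observation noise, but in our lower bound their even part plays that role. Hardness under Massart noise is known for halfspaces \cite{DKMR} and, in the statistical query model, for the prediction error of one neuron with unrestricted inputs \cite{DKRS}.

Our lower bound makes the target evaluate a decryption function, an idea of Kearns and Valiant \cite{KV}; see \cite{CGKM} for shallow networks that evaluate lattice-based functions. It also uses the encryption of key-dependent messages due to Applebaum, Cash, Peikert and Sahai \cite{ACPS}. Our algorithms use clipping with restarts \cite{NNTJ,GDG}, pairwise differences of residuals as in rank regression \cite{Jae}, and $L^1$ polynomial regression \cite{KKMS}.

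\subsection{Summary of results and outline}

By \emph{exact recovery} we mean reaching any accuracy $\epsilon$ at a cost that grows like $\log(1/\epsilon)$, up to a $\log\log$ factor.

Theorem~\ref{main} has two cases. For bounded attacks of any probability it gives error $\beta\theta+\epsilon$, together with a Euclidean bound that improves on that of \cite{KMP} whenever the latter applies. For unbounded attacks it gives exact recovery when $\beta\lesssim1/\kappa$, up to a logarithmic factor. Here $\kappa$ compares the fluctuations of the network with those of its linear part. Theorem~\ref{gauss} gives exact recovery for every $\beta<1/2$ and every width when the patches are independent Gaussians. Theorem~\ref{hard} shows, under the Learning With Errors (LWE) assumption, that the error $\beta\theta$ and the exponent of $\kappa$ are optimal in polynomial time. The obstruction is computational: with unlimited time, exact recovery is possible for all $\beta<1/2$ (Proposition~\ref{stat}).

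\paragraph{Outline of the paper}
Section~\ref{sec:setup} describes the model and the algorithm. Section~\ref{sec:results} states and discusses the results, and Section~\ref{sec:conc} lists open problems. All proofs are in the appendices.

\section{Mathematical setup}\label{sec:setup}

\begin{dfn}[Single-filter networks \cite{KMP}]\label{net}
Fix $A_1,\dots,A_k\in\R^{r\times n}$ and $\alpha\in[0,1]$, and let $\sigma(t)=\max\{t,\alpha t\}$. The network with filter $w\in\R^r$ is
\[
f_w(x)=\frac1k\sum_{i=1}^k\sigma(\ip{w}{A_ix}).
\]
We call $A_1x,\dots,A_kx$ the patches of $x$.
\end{dfn}

Each sample is generated as follows. Independently of the past, the oracle draws $x\sim\D$ and a coin $a\in\{0,1\}$ with $\Pr(a=1\mid x)=\beta(x)\le\beta$. It returns $x$ and
\[
v=f_{w^*}(x)+a\xi,\qquad |\xi|\le\theta\in[0,\infty].
\]
The real number $\xi$ may depend on $w^*$, on the whole past, and on the inputs and coins of the current mini-batch. The learner sees only the pairs $(x,v)$ and does not choose the inputs.

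Write $\norm{\cdot}$ for the Euclidean and spectral norms, and put
\[
\bar A=\frac1k\sum_iA_i,\qquad Z=\frac{1+\alpha}{2}\bar A,\qquad z=Zx,\qquad \lambda_3=\frac1k\sum_i\norm{A_i}^2 .
\]
Since $\sigma(t)=\frac{1+\alpha}2t+\frac{1-\alpha}2|t|$ is $1$-Lipschitz,
\begin{gather}
f_w(x)-f_w(-x)=2\ip wz,\label{odd}\\
|f_w(x)-f_{w'}(x)|\le\frac1k\sum_i|\ip{w-w'}{A_ix}|\le\sqrt{\lambda_3}\,\norm{w-w'}\,\norm x.\label{lip}
\end{gather}

\begin{assn}[Symmetry]\label{sym}
The vectors $x$ and $-x$ have the same law.
\end{assn}

\begin{assn}[Non-degeneracy]\label{nondeg}
$\Pr(\ip uz\ne0)>0$ for every $u\ne0$.
\end{assn}

Both assumptions follow from those of \cite[Theorem 1]{KMP}.

\paragraph{Removing moment assumptions}
Fix $B>0$ and replace each sample $(x,v)$ by $\frac{B}{B+\norm x}(x,v)$. Rescaling of samples is used similarly in \cite{DPT}. The map on inputs is odd and injective, $f_w$ is positively homogeneous in $x$, and the factor lies in $(0,1]$. The result is therefore an instance of the same model with bounded inputs, with the same $w^*,\beta,\theta$, and with Assumptions~\ref{sym} and~\ref{nondeg} intact. If $\E\norm x^4=\infty$ we apply this map first, and all constants below refer to the rescaled data.

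\paragraph{Constants for bounded attacks}
Let $m_4=\E\norm x^4$ and $\beta_i=\E[\beta(x)\norm x^i]$. For $M\in\R^{r\times n}$ set
\[
\norm u_M^2=\E[\ip uz\ip u{Mx}],\qquad \lambda=\min_{\norm u=1}\norm u_M^2,\qquad\lambda_2=\norm M .
\]
We require $\lambda>0$, so that $\norm\cdot_M$ is a norm. In the notation of \cite{KMP}, $\lambda=(1+\alpha)\lambda_1/2$. The choice $M=Z$ is always admissible and gives $\norm u_Z^2=\E\ip uz^2$. Let $\Phi$ be any number such that
\begin{equation}\label{Phi}
\theta\,\E[\beta(x)|\ip u{Mx}|]\le\Phi\norm u_M\quad\text{for all }u .
\end{equation}
By Cauchy--Schwarz, we can take $\Phi=\theta\lambda_2\beta_1/\sqrt\lambda$ for any $M$, and $\Phi=\beta\theta$ for $M=Z$.

\paragraph{Constants for unbounded attacks}
Let $x'$ be an independent copy of $x$, let $z'=Zx'$, and put
\[
\ell_u=\ip u{z-z'},\qquad\Delta_{w,w'}=(f_w-f_{w'})(x)-(f_w-f_{w'})(x').
\]
Define
\[
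\kappa=\sup_{w\ne w'}\frac{\E|\Delta_{w,w'}|}{\E|\ell_{w-w'}|},\qquad
\mu=\min_{\norm u=1}\E|\ell_u|,\qquad
\nu=\frac1\mu\max_{\norm u=1}\sqrt{\E\ell_u^2},\qquad
\Lambda=\log(1+64\nu^2).
\]
By Assumption~\ref{nondeg}, \eqref{odd} and \eqref{lip}, we have $\mu>0$ and $1\le\kappa,\nu<\infty$. As in \cite{KMP}, step sizes are set using the constants of the problem. Upper bounds suffice, except for $\lambda$ and $\mu$, where lower bounds do.

\paragraph{The algorithm}
We run Algorithm~\ref{alg} repeatedly, starting each epoch at the output of the previous one. At the current filter $w$, the update direction is one of
\begin{align}
g&=(v-f_w(x))\,Mx,\label{g1}\\
g&=\psi\big((v-f_w(x))-(v'-f_w(x'))\big)\,(z-z').\label{g2}
\end{align}
The first is the Neuro-Tron direction. The second uses two samples and, in an epoch of radius $R$, the capped logarithm
\begin{equation}\label{psi}
\psi(t)=\sgn(t)\min\{\Lambda,\ \log(1+|t|/\tau)\},\qquad\tau=\kappa\mu R/4 .
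\end{equation}

\begin{algorithm}[ht]
\caption{One epoch of the clipped Tron iteration}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input:} start $w_1$, radius $R$, scale $V$, length $T$, confidence parameter $L\ge1$
\STATE Set $\eta=R/(V\sqrt T)$ and $G=V\sqrt{T/L}$
\FOR{$t=1,\dots,T$}
\STATE Form the direction $g_t$ at $w_t$ from fresh samples
\STATE $\tilde g_t=g_t\min\{1,G/\norm{g_t}\}$
\STATE $w_{t+1}=$ projection of $w_t+\eta\tilde g_t$ onto $\{w:\norm{w-w_1}\le R\}$
\ENDFOR
\STATE \textbf{Output:} $\frac1T\sum_{t=1}^Tw_t$
\end{algorithmic}
\end{algorithm}

\section{Probabilistic performance bounds}\label{sec:results}

\subsection{The main theorem}

\begin{thm}[Optimal error and exact recovery]\label{main}
Let Assumptions~\ref{sym} and~\ref{nondeg} hold, and let the initial filter be within distance $R_0$ of $w^*$. Fix $\epsilon>0$ and $\delta\in(0,1)$. In each case below, run $H$ epochs with $L=1+\log(H/\delta)$ and the schedule of Appendix~\ref{app:main}. The output $\hat w$ satisfies the stated bound with probability at least $1-\delta$.
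\begin{enumerate}
\item \emph{Bounded attacks of any probability.} Let $\theta<\infty$ and $\beta\le1$. With direction \eqref{g1} and $H=\max\{1,\lceil\log_2(\sqrt\lambda R_0/\epsilon)\rceil\}$,
\[
\norm{\hat w-w^*}_M\le\Phi+\epsilon .
\]
In particular, $M=Z$ gives $\norm{\hat w-w^*}_Z\le\beta\theta+\epsilon$. The number of samples is
\[
O\Big(L\Big[\frac{\lambda_2^2\lambda_3m_4}{\lambda^2}\Big(H+\frac{\Phi^2}{\epsilon^2}\Big)+\frac{\lambda_2^2\beta_2\theta^2}{\lambda\epsilon^2}\Big]\Big).
\]
\item \emph{Attacks of any size.} Let $\theta\le\infty$ and
\begin{equation}\label{thr}
\beta\le\frac1{64\,\kappa\Lambda}.
\end{equation}
With direction \eqref{g2} and $H=\max\{1,\lceil\log_2(R_0/\epsilon)\rceil\}$,
\[
\norm{\hat w-w^*}\le\epsilon .
\]
The number of samples is $O(r\kappa^2\nu^2\Lambda^2HL)$.
\end{enumerate}
The implied constants are absolute.
\end{thm}

\begin{rmrk}\label{rem}
\begin{enumerate}
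\item The constant of \cite{KMP} is $c=c_{\rm trade\text{-}off}=2\lambda/(\lambda_2\beta_1)-1$. For the same $M$, Case~1 gives Euclidean error arbitrarily close to
\[
\frac{\theta\lambda_2\beta_1}{\lambda}=\frac{2\theta}{1+c}.
\]
This holds for either sign of $c$. For $c>0$ we have $2\theta/(1+c)\le\theta/\sqrt c<\theta/\sqrt{\delta c}$, and the last quantity is their bound. The new bound is free of $\delta$, and it is linear in the attack probability where theirs scales as its square root. Under \eqref{thr}, Case~2 replaces it by zero.
\item Suppose the patches are independent and isotropic, with $\E\ip u{A_ix}^4\le K\norm u^4$ for some $K\ge3$. Then $\nu\le\sqrt K$ and $\kappa\le2\sqrt K$ by Lemma~\ref{indep}. Case~2 therefore tolerates a constant attack probability, independent of $k$ and $r$, and uses $O_K(rHL)$ samples.
\item If only $\E\norm x^2<\infty$, the norm $\norm\cdot_Z$ of the rescaled data converges to that of the original data as $B\to\infty$. Error $\beta\theta+\epsilon$ is then also attainable in the original norm. This covers the Student $t(4)$ inputs simulated in \cite{KMP}.
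\item The theorem extends to fixed outer weights $q_i$, with $\bar A=\frac1k\sum_iq_iA_i$ and $\lambda_3=\frac1k\sum_iq_i^2\norm{A_i}^2$. Its proof uses only homogeneity, \eqref{odd} and the final bound in \eqref{lip}.
\end{enumerate}
\end{rmrk}

\subsection{Sketch of the proof of the main theorem}

Let $u=w^*-w$. Over one epoch, the average of $\E\ip gu$ is small with high probability (Lemma~\ref{epoch}). It is therefore enough to show that $\E\ip gu$ is large when $u$ is large. In Case~1 this follows from \eqref{odd} and \eqref{Phi}.

In Case~2 we compare the pair $(x,x')$ with $(-x,-x')$. The two clean arguments of $\psi$ differ by $2\ell_u$, but both can be about $\kappa$ times larger than this difference. A sign function may then give them the same value. A linear function separates them, but lets one attack do unlimited damage. The logarithm separates them by about $1/\kappa$ at all relevant scales at once, and the cap limits the effect of an attack to $2\Lambda$. The clean contribution, of order $\E|\ell_u|/\kappa$, thus exceeds the adversarial one, of order $\beta\Lambda\,\E|\ell_u|$. Both shrink with $u$, so every epoch halves the error.

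\subsection{Performance bounds for normally distributed input data}

For a convolution with non-overlapping patches and standard normal input, the constant attack probability of Remark~\ref{rem} can be raised to the limit.

\begin{thm}[Every attack probability below one half]\label{gauss}
Let the patches be independent $\mathcal N(0,I_r)$ vectors, let $\beta<1/2$ and $\theta\le\infty$, and set $m=\lceil(64/(1-2\beta))^4\rceil$. Let $R_0,H,L$ be as in Case~2 of Theorem~\ref{main}. There is an algorithm that uses
\[
N=O\big(k(r+1)^mHL/(1-2\beta)^2\big)
\]
samples and $\mathrm{poly}(N,n)$ arithmetic operations, and returns $\hat w$ with $\norm{\hat w-w^*}\le\epsilon$ with probability at least $1-\delta$.
\end{thm}

For fixed $\beta$ the cost is polynomial in the dimension and the width, though the exponent is far too large for practical use. The range of $\beta$ is optimal: at $\beta=1/2$ the oracle can return $f_w(x)$ and $f_{w'}(x)$ with equal probability, whichever of $w,w'$ is the true filter.

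\subsection{Understanding the statistical threshold}

If running time is ignored, the threshold is $1/2$ for every instance. Let $p_0=\min_{\norm u=1}\Pr(\ip uz\ne0)$. The minimum exists by lower semicontinuity, and is positive under Assumption~\ref{nondeg}.

\begin{prop}\label{stat}
Let Assumptions~\ref{sym} and~\ref{nondeg} hold, with $\beta<1/2$ and $\theta\le\infty$. Given
\[
N=O\Big(\frac{r\log(2rk)+\log(1/\delta)}{(1-2\beta)^2p_0^2}\Big)
\]
samples, with probability at least $1-\delta$ the filter $w^*$ is the unique maximizer of $\#\{t:f_w(x_t)=v_t\}$.
\end{prop}

\subsection{Demonstrating optimality in the worst case}

Efficient learners cannot match Proposition~\ref{stat}, provided the following holds.

\begin{assn}[LWE with binary secrets]\label{lwe}
There are integers $4\le q=q(d)\le d^{O(1)}$ and laws $\chi=\chi_d$ on $\{e\in\Z:|e|<\lfloor q/4\rfloor\}$ with the following property. Let $s$ be uniform on $\{\pm1\}^d$. Polynomially many independent samples
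\[
(e-\ip ys\bmod q,\ y),\qquad y\text{ uniform on }\Z_q^d,\quad e\sim\chi,
\]
cannot be distinguished from uniform elements of $\Z_q^{d+1}$ with non-negligible advantage by circuits of polynomial size.
\end{assn}

This is the binary-secret form of Regev's assumption \cite{Reg}. For a suitable polynomial modulus and discrete Gaussian noise, with its negligible tail removed, it follows from standard LWE \cite{BLPRS,Mic}. It is used only in the next theorem.

\begin{thm}[Computational lower bound]\label{hard}
Let Assumption~\ref{lwe} hold, and fix rational $\alpha\in[0,1)$ and $\theta>0$. There is a constant $C>0$ such that, for every sequence $\beta=\beta(d)\in[d^{-O(1)},1]$ and all large $d$, there is a family of instances indexed by $w^*\in\{1\}\times\{\pm1\}^{2d}$ with the following properties.
\begin{enumerate}
\item All instances use the same convolutional architecture, with non-overlapping patches, $r=2d+1$ and $k=d^{O(1)}$. They satisfy Assumptions~\ref{sym} and~\ref{nondeg}, and their attacks have probability at most $\beta$ and size at most $\theta$.
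\item They satisfy $\kappa\le d^C/\beta$, $\nu\le\sqrt{2r}$, $p_0\ge1/r$ and $\norm x\le d^{O(1)}$. Moreover $\E zz^\top=\varsigma^2I/r$, where $\varsigma=(1-O(1/d))\beta\theta$.
\item For every fixed $\gamma\in(0,1)$ and every polynomial-time learner, when $w^*$ is uniform,
\[
\Pr\big(\norm{\hat w-w^*}_Z\le(1-\gamma)\beta\theta\big)=d^{-\omega(1)} .
\]
\end{enumerate}
\end{thm}

On these instances, Case~1 of Theorem~\ref{main} attains error $(1+\gamma)\beta\theta$ in polynomial time. So $\beta\theta$ is the optimal worst-case error, including its constant, for every fixed $\beta\in(0,1]$.

Next fix $\eta\in(0,1)$ and take $\beta=d^{C-2C/\eta}$. Then $\kappa\le d^{2C/\eta}$, so $\beta\kappa^{1-\eta}\le d^{-C}$, while $\Lambda=O(\log d)$. Hence $\kappa$ cannot be replaced by $\kappa^{1-\eta}$ in \eqref{thr}, for any polynomial-time algorithm.

The input law in the hard instances depends on $w^*$. The lower bound thus concerns learners that work for all symmetric input laws from random samples, as ours and that of \cite{KMP} do.

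\section{Conclusion}\label{sec:conc}

For single-filter networks with symmetric inputs, output poisoning of any size can be removed efficiently up to an attack probability of about $1/\kappa$. Under LWE this exponent is optimal, and beyond it the optimal worst-case error is $\beta\theta$. Independent Gaussian patches allow every $\beta<1/2$.

Three problems remain. The first is to prove Theorem~\ref{gauss} with an exponent that does not depend on $\beta$. The second is to extend it to overlapping patches. The third is to treat poisoned inputs, which we have not considered.

\appendix

\section{Proof of Theorem \ref{main}}\label{app:main}

We use Lemmas~\ref{epoch} and~\ref{drift} of Appendix~\ref{app:lem}. Within an epoch, write $u_t=w^*-w_t$, and let $\E_t$ denote expectation given everything before step $t$. If $w^*$ lies in the ball of the epoch, then $\norm{u_t}\le2R$ for all $t$. Each application of Lemma~\ref{epoch} fails with conditional probability at most $2e^{-L}\le\delta/H$, so we may assume that none fails.

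\paragraph{Case 1}
In epoch $j=1,\dots,H$ use
\[
\epsilon_j=2^{H-j}\epsilon,\quad R_j=\frac{\Phi+2\epsilon_j}{\sqrt\lambda},\quad
V_j=\lambda_2\big(2R_j\sqrt{\lambda_3m_4}+\theta\sqrt{\beta_2}\big),\quad
T_j=\Big\lceil\frac{196LV_j^2}{\lambda\epsilon_j^2}\Big\rceil .
\]
The first ball contains $w^*$ because $R_1\ge R_0$. Suppose the $j$th ball does. By \eqref{lip} and Minkowski's inequality, $\E_t\norm{g_t}^2\le V_j^2$. Symmetry and \eqref{odd} give
\[
\E_t\big[(f_{w^*}-f_{w_t})(x)\ip{u_t}{Mx}\big]=\norm{u_t}_M^2 .
\]
Together with \eqref{Phi}, this yields $\E_t\ip{g_t}{u_t}\ge\norm{u_t}_M^2-\Phi\norm{u_t}_M$.

Let $S^2=T_j^{-1}\sum_t\norm{u_t}_M^2$. The average of $\norm{u_t}_M$ is at most $S$, so Lemma~\ref{epoch} gives
\[
S(S-\Phi)\le7R_jV_j\sqrt{L/T_j}\le\tfrac12R_j\sqrt\lambda\,\epsilon_j\le\epsilon_j(\Phi+\epsilon_j).
\]
Hence $S\le\Phi+\epsilon_j$. By convexity, the output of the epoch has error at most $\Phi+\epsilon_j$ in $\norm\cdot_M$. For $j<H$ its Euclidean error is then at most $(\Phi+\epsilon_j)/\sqrt\lambda=R_{j+1}$, which continues the induction. For $j=H$ we obtain the claim.

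The sample bound follows by summing $T_j$, using $\sum_j\epsilon_j^{-2}\le2\epsilon^{-2}$. The rounding is absorbed because $\lambda^2\le\lambda_2^2\lambda_3m_4$.

\paragraph{Case 2}
In epoch $j$ use
\[
R=2^{1-j}R_0,\qquad V=\Lambda\mu\nu\sqrt r,\qquad T=\lceil(448\kappa\nu\Lambda)^2rL\rceil .
\]
Since $|\psi|\le\Lambda$ and $\E\norm{z-z'}^2\le r\mu^2\nu^2$, we have $\E_t\norm{g_t}^2\le V^2$. If the ball contains $w^*$, Lemmas~\ref{epoch} and~\ref{drift} give
\[
\frac1T\sum_t\norm{u_t}\le\frac R4+\frac{16\kappa}\mu\cdot7RV\sqrt{L/T}\le\frac R2 .
\]
So the output is within $R/2$ of $w^*$. After $H$ epochs the error is at most $2^{-H}R_0\le\epsilon$. \qed

\section{Lemmas for Theorem \ref{main}}\label{app:lem}

The first lemma is a version of the standard analysis of clipping \cite{NNTJ,GDG}.

\begin{lemma}\label{epoch}
In Algorithm~\ref{alg}, suppose $\norm{w^*-w_1}\le R$ and $\E_t\norm{g_t}^2\le V^2$ for all $t$. With probability at least $1-2e^{-L}$,
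\[
\frac1T\sum_{t=1}^T\E_t\ip{g_t}{u_t}\le7RV\sqrt{L/T}.
\]
\end{lemma}

\begin{proof}
Note that $TV^2/G^2=L$. Projection onto the ball does not increase the distance to $w^*$, so
$\norm{u_{t+1}}^2\le\norm{u_t}^2-2\eta\ip{\tilde g_t}{u_t}+\eta^2\norm{\tilde g_t}^2$. Summing,
\[
\sum_t\ip{\tilde g_t}{u_t}\le\frac{R^2}{2\eta}+\frac\eta2\sum_t\norm{\tilde g_t}^2 .
\]
The variable $X_t=\norm{\tilde g_t}^2/G^2$ lies in $[0,1]$, so $\E_te^{X_t}\le1+2\E_tX_t\le e^{2V^2/G^2}$. By Markov's inequality, $\sum_tX_t\le3L$ except with probability $e^{-L}$. In that case $\sum_t\ip{\tilde g_t}{u_t}\le2RV\sqrt T$.

The variable $Y_t=-\ip{\tilde g_t}{u_t}/(2RG)$ lies in $[-1,1]$, where $e^y\le1+y+y^2$. Thus $\E_te^{Y_t-\E_tY_t}\le e^{V^2/G^2}$. Except with probability $e^{-L}$ we have $\sum_t(Y_t-\E_tY_t)\le2L$, that is,
\[
\sum_t\ip{\E_t\tilde g_t-\tilde g_t}{u_t}\le4RGL=4RV\sqrt{TL}.
\]
Finally, $\norm{g_t-\tilde g_t}=(\norm{g_t}-G)_+\le\norm{g_t}^2/(4G)$, so $\sum_t\E_t\ip{g_t-\tilde g_t}{u_t}\le\frac12RV\sqrt{TL}$. Adding the three bounds and using $L\ge1$ proves the lemma.
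\end{proof}

\begin{lemma}\label{drift}
Assume \eqref{thr}, and let $u=w^*-w$ satisfy $\norm u\le2R$. For every attack, the direction \eqref{g2} satisfies
\[
\E\ip gu\ge\frac\mu{16\kappa}\Big(\norm u-\frac R4\Big).
\]
\end{lemma}

\begin{proof}
We may assume $u\ne0$. Write $X=(x,x')$, $\ell=\ell_u(X)$, $\bar\ell=\E|\ell|\ge\mu\norm u$ and $\Delta=\Delta_{w^*,w}$. Put $\rho=\max\{|\Delta(X)|,|\Delta(-X)|\}$, so that $\E\rho\le2\kappa\bar\ell$. By symmetry and \eqref{odd},
\[
\E[\psi(\Delta(X))\ell]=\tfrac12\E\big[\big(\psi(\Delta(X))-\psi(\Delta(-X))\big)\ell\big],\qquad\Delta(X)-\Delta(-X)=2\ell .
\]
The integrand on the right is nonnegative because $\psi$ is nondecreasing. Let $\tau_1=64\nu^2\tau=16\kappa\mu\nu^2R$. For $|t|<\tau_1$ we have $\psi'(t)=1/(\tau+|t|)$. Therefore, using Cauchy--Schwarz in the second step,
\begin{equation}\label{clean}
\E[\psi(\Delta(X))\ell]\ge\E\frac{\ell^2\,\one_{\rho\le\tau_1}}{\tau+\rho}\ge\frac{(\E|\ell|\one_{\rho\le\tau_1})^2}{\tau+2\kappa\bar\ell}.
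\end{equation}
Now $\E\ell^2\le\mu^2\nu^2\norm u^2\le2R\mu\nu^2\bar\ell$. By Cauchy--Schwarz and Markov's inequality,
\[
(\E|\ell|\one_{\rho>\tau_1})^2\le2R\mu\nu^2\bar\ell\cdot\frac{2\kappa\bar\ell}{\tau_1}=\frac{\bar\ell^2}4 .
\]
With $\ell_0=\mu R/4$, so that $\tau=\kappa\ell_0$, the right side of \eqref{clean} is thus at least
\[
\frac{\bar\ell^2}{4\kappa(\ell_0+2\bar\ell)}\ge\frac{2\bar\ell-\ell_0}{16\kappa}.
\]
Given $X$, the probability that at least one of the two samples is attacked is at most $2\beta$. An attack changes the value of $\psi$ by at most $2\Lambda$. The attacks therefore lower the expectation by at most $4\beta\Lambda\bar\ell\le\bar\ell/(16\kappa)$. What remains is at least $(\bar\ell-\ell_0)/(16\kappa)$, which proves the lemma.
\end{proof}

\begin{lemma}\label{indep}
If the patches are independent, then $\kappa\le2\nu$. If they are also isotropic and satisfy $\E\ip u{A_ix}^4\le K\norm u^4$ with $K\ge3$, then $\nu\le\sqrt K$.
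\end{lemma}

\begin{proof}
The patches have mean zero by symmetry. With $u=w-w'$, independence gives
\[
\E\Delta_{w,w'}^2=2\operatorname{Var}(f_w-f_{w'})\le\frac2{k^2}\sum_i\E\ip u{A_ix}^2=\frac4{(1+\alpha)^2}\E\ell_u^2 .
\]
Since $\sqrt{\E\ell_u^2}\le\nu\E|\ell_u|$, the first claim follows. Under the further assumptions, $\ell_u$ is a sum of independent centered variables of kurtosis at most $K$, so $\E\ell_u^4\le K(\E\ell_u^2)^2$. H\"older's inequality gives $\sqrt{\E\ell_u^2}\le\sqrt K\,\E|\ell_u|$. By isotropy $\E\ell_u^2$ is constant on the unit sphere, so $\nu\le\sqrt K$.
\end{proof}

\section{Proof of Theorem \ref{gauss}}

For a function $F$ on standard Gaussian space, let $F^{>m}$ be the part of its Hermite expansion of degree above $m$, and let $\norm F_2$ be its $L^2$ norm. We need an approximation error proportional to the parameter error. The proof uses the noise sensitivity method \cite{KOS}.

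\begin{lemma}\label{herm}
Let $F(y)=\sigma(\ip{w+u}y)-\sigma(\ip wy)$. Then $\norm{F^{>m}}_2\le3m^{-1/4}\norm u$ for every integer $m\ge1$.
\end{lemma}

\begin{proof}
We have $F(y)=\alpha\ip uy+(1-\alpha)\int_0^1\one\{\ip{w+su}y\ge0\}\ip uy\,ds$. It therefore suffices to treat $W(y)=\one\{\ip by\ge0\}\ip uy$ for unit vectors $b,u$.

Let $y,y'$ be standard Gaussian vectors with correlation $\varrho=1-1/m$. Let $\mathcal E$ be the event that $\ip by$ and $\ip b{y'}$ have different signs. Then $\Pr(\mathcal E)=\arccos(\varrho)/\pi\le(2m)^{-1/2}$.

Given $\ip by=t$, the probability of $\mathcal E$ is nonincreasing in $|t|$. Hence $\E[\ip by^2\one_{\mathcal E}]\le\Pr(\mathcal E)$. The component of $y$ orthogonal to $b$ is centered and independent of $(\ip by,\mathcal E)$, so also $\E[\ip uy^2\one_{\mathcal E}]\le\Pr(\mathcal E)$. Since $|W(y)-W(y')|\le|\ip u{y-y'}|+|\ip uy|\one_{\mathcal E}$,
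\[
\norm{W(y)-W(y')}_2\le\sqrt{2/m}+(2m)^{-1/4}\le3m^{-1/4}.
\]
On the other hand, if $W_j$ is the Hermite component of degree $j$, then
\[
\norm{W(y)-W(y')}_2^2=2\sum_j(1-\varrho^j)\norm{W_j}_2^2\ge2(1-e^{-1})\norm{W^{>m}}_2^2\ge\norm{W^{>m}}_2^2.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{gauss}]
Put $\gamma=1-2\beta$. Suppose we hold $w$ such that $u=w^*-w$ has norm at most $R$. It suffices to halve $R$ with failure probability $2e^{-L}$, and to repeat this $H$ times.

Let $\mathrm{He}_I$, $I\in\Z_{\ge0}^r$, be the orthonormal Hermite polynomials. Define the features
\[
\phi_0=1,\qquad\phi_I(x)=k^{-1/2}\sum_{i=1}^k\mathrm{He}_I(A_ix)\quad\text{for $|I|=1$ and for even $|I|$ with $2\le|I|\le m$}.
\]
There are $P\le(r+1)^m$ of them, and they are orthonormal because the patches are independent. For $c\in\R^P$, let $c_{\rm lin}\in\R^r$ denote the coordinates with $|I|=1$.

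With $F$ as in Lemma~\ref{herm}, we have $\sqrt k(f_{w^*}-f_w)(x)=k^{-1/2}\sum_iF(A_ix)$. The odd part of $F$ is $\frac{1+\alpha}2\ip uy$, so $F$ has no Hermite component of odd degree above one. Hence
\[
\sqrt k(f_{w^*}-f_w)=\ip{c^*}\phi+e,\qquad e(x)=k^{-1/2}\sum_iF^{>m}(A_ix),
\]
where $c^*_{\rm lin}=\frac{1+\alpha}2u$ and $\norm{c^*}\le\sqrt k\norm F_2\le\sqrt kR$. The summands of $e$ are independent and centered, so $\norm e_2\le3m^{-1/4}R$.

Keeping $w$ fixed, run Algorithm~\ref{alg} on the variable $c\in\R^P$. Start at $0$, with radius $\sqrt kR$, $V=\sqrt P$, $T=\lceil75^2kPL/\gamma^2\rceil$, and direction
\[
g=\sgn\big(\sqrt k(v-f_w(x))-\ip c{\phi(x)}\big)\,\phi(x).
\]
Then $\E\norm g^2\le P$. Let $p=\ip{c^*-c}\phi$. On a clean sample, $\ip g{c^*-c}=\sgn(p+e)\,p\ge|p|-2|e|$. On an attacked sample it is at least $-|p|$. All features with $|I|\ne1$ are even, so
\[
\E|p|\ge\tfrac12\E|p(x)-p(-x)|=\sqrt{2/\pi}\,\norm{c^*_{\rm lin}-c_{\rm lin}}.
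\]
It follows that
\[
\E\ip g{c^*-c}\ge\gamma\E|p|-2\E|e|\ge\tfrac34\gamma\norm{c^*_{\rm lin}-c_{\rm lin}}-6m^{-1/4}R .
\]
Let $\bar c$ be the output, and set $w^+=w+\frac2{1+\alpha}\bar c_{\rm lin}$. By Lemma~\ref{epoch} and convexity, with probability at least $1-2e^{-L}$,
\[
\norm{w^+-w^*}\le2\norm{\bar c_{\rm lin}-c^*_{\rm lin}}\le\frac{8R}{3\gamma}\Big(6m^{-1/4}+7\sqrt{kPL/T}\Big)\le\frac R4+\frac R4 .\qedhere
\]
\end{proof}

\section{Proof of Proposition \ref{stat}}

For $w\ne w^*$ let $\mathcal E_w=\{x:f_w(x)\ne f_{w^*}(x)\}$. If $\ip{w-w^*}z\ne0$, then by \eqref{odd} at least one of $x,-x$ lies in $\mathcal E_w$. Hence $\Pr(\mathcal E_w)\ge p_0/2$.

Whatever the attack, the number of samples fitted by $w^*$ exceeds the number fitted by $w$ by at least
\[
\sum_t\one_{\mathcal E_w}(x_t)(1-2a_t).
\]
The terms are i.i.d.\ with mean at least $(1-2\beta)p_0/2$.

Any $N$ affine functions on $\R^r$ have at most $(2N+1)^r$ sign patterns in $\{-,0,+\}^N$. Once the signs of the $Nk$ forms $\ip w{A_ix_t}$ are fixed, each $f_w(x_t)$ is linear in $w$. So the sets $\mathcal E_w$ cut out at most $(2Nk+1)^r(2N+1)^r$ subsets of any $N$ points, and their VC dimension is $O(r\log(2rk))$.

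For a class of VC dimension $D$, a sample of size $O((D+\log(1/\delta))/\varepsilon^2)$ estimates all probabilities within $\varepsilon$, with probability $1-\delta/2$. Apply this to the classes $\{\mathcal E_w\times\{0\}\}$ and $\{\mathcal E_w\times\{1\}\}$ with $\varepsilon=(1-2\beta)p_0/8$. The displayed sum is then positive for all $w\ne w^*$. \qed

\section{Proof of Theorem \ref{hard}}

The even part of the network will decrypt a random integer carried by the input. The linear part will shift that integer up or down according to one coordinate of $w^*$, and the attack will erase the shift. We index coordinates by $0,\dots,2d$, write $\mathbf e_j$ for the unit vectors, and put $\mathcal W=\{1\}\times\{\pm1\}^{2d}$.

\subsection{An attack that erases a shift}

Set $J=\lceil(d+1)/(2\beta)\rceil$ and $N_0=2d(d+J)$. Let $h$ be the least integer with $2^{h-1}\ge dN_0+J$, so that $2^h=O(d^3/\beta)$.

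\begin{lemma}\label{couple}
There are a law $p$ on $\Z$, giving mass at least $1-2e^{-d}$ to $[0,2^h)$, and random variables $(E_+,E_-,Y)$ such that, for each sign $s\in\{\pm1\}$,
\[
E_s\sim p,\qquad|Y-E_s-sd/2|\le J,\qquad\Pr(Y\ne E_s+sd/2\mid E_s)\le\beta .
\]
\end{lemma}

\begin{proof}
Let $\pi(y)\propto\exp(-|y-2^{h-1}|/N_0)$ be a law on $\Z$, and put
\[
p(y)=\frac1J\sum_{i=0}^{J-1}\pi(y-i),\qquad F(y)=\frac1J\sum_{i=0}^{d-1}\pi(y-i).
\]
The tail bound for $p$ holds because $\pi$ gives mass at most $2e^{-d}$ to $\{|y-2^{h-1}|\ge dN_0\}$. Splitting $\sum_{i=0}^{d+J-1}\pi(y-i)$ at $J$ and at $d$ gives
\begin{equation}\label{flow}
p(y)-p(y-d)=F(y)-F(y-J).
\end{equation}
Consider two experiments, each starting from $E\sim p$.
\begin{itemize}
\item[$(-)$] Output $E+J$ with probability $F(E)/(2p(E))$, and otherwise $E$.
\item[$(+)$] Output $E+d-J$ with probability $F(E+d-J)/(2p(E))$, and otherwise $E+d$.
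\end{itemize}
Each of these probabilities is $d/(2J)$ times a ratio of two averages of values of $\pi$, at arguments at most $d+J$ apart. It is therefore at most $\frac d{2J}e^{1/(2d)}\le\frac{d+1}{2J}\le\beta$. The two output laws are
\[
p(y)-\tfrac12(F(y)-F(y-J))\qquad\text{and}\qquad p(y-d)+\tfrac12(F(y)-F(y-J)).
\]
By \eqref{flow} they are equal. Couple the experiments so that their outputs coincide. Let $E_-,E_+$ be their starting values, and let $Y$ be the common output minus $d/2$.
\end{proof}

\subsection{Decryption with positive outer weights}

Let $Q=\lfloor q/4\rfloor$. An \emph{encryption} of $b\in\{0,1\}$ under $w^*\in\mathcal W$ is a vector $c\in\{0,\dots,q-1\}^r$ in which $c_1,\dots,c_{2d}$ are uniform and $c_0$ is determined by
\[
\ip c{w^*}\equiv e+2Qb\pmod q,
\]
for an independent $e\sim\chi$. Let $\Dec(t)=1$ if $t\bmod q\in(Q,3Q)$, and $\Dec(t)=0$ otherwise. Since $|e|<Q$, we always have $\Dec(\ip c{w^*})=b$.

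The networks of Definition~\ref{net} are convex in $w$, whereas $\Dec$ is periodic. The next lemma shows that this is no obstacle on $\mathcal W$.

\begin{lemma}\label{gadget}
There is $k_0=(rq)^{O(1)}$ such that, from $c\in\{0,\dots,q-1\}^r$, one can compute in time $(rq)^{O(1)}$ rational vectors $P_1(c),\dots,P_{k_0}(c)$, with entries bounded by $(rq)^{O(1)}$, and a number $\Gamma(c)$, satisfying
\[
\sum_{i=1}^{k_0}|\ip w{P_i(c)}|=\Dec(\ip cw)+\Gamma(c)\qquad\text{for all }w\in\mathcal W .
\]
\end{lemma}

\begin{proof}
Let $n_0=rq$, so that $t=\ip cw$ is an integer in $[-n_0,n_0]$. The function $U(t)=\Dec(t)+t^2$ has second differences $D_i=U(i+1)-2U(i)+U(i-1)\in[0,4]$. Comparing second differences, on these integers we have
\[
U(t)=\tfrac12\sum_{|i|<n_0}D_i|t-i|+b_1t+b_0,
\]
with $b_0,b_1$ polynomially bounded. Also $b_1t=\big|b_1t+|b_1|n_0\big|-|b_1|n_0$. Since $w_iw_j=1-|w_i-w_j|$ on $\mathcal W$,
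\[
-t^2=2\sum_{i<j}c_ic_j|w_i-w_j|-\Big(\sum_ic_i\Big)^2 .
\]
Add the two displays. Every absolute value has a nonnegative coefficient, which can be moved inside it. Constants inside absolute values can be written as multiples of $w_0=1$. The remaining terms do not depend on $w$ and define $-\Gamma(c)$.
\end{proof}

\subsection{The instances}

Put $\upsilon=\theta/J$ and $\varsigma=\upsilon d/2$. Then $\frac d{d+3}\beta\theta\le\varsigma\le\beta\theta$. Let $k=1+2hk_0$ and $n=kr$, and let $A_i$ select the $i$th block of $r$ coordinates.

Fix $w^*\in\mathcal W$. Draw independently a uniform $j\in\{0,\dots,2d\}$, a uniform sign $\zeta$, and $E\sim p$. Let $c^{(0)},\dots,c^{(h-1)}$ be independent encryptions of the binary digits of $E\bmod2^h$. The input $x$ consists of the patch $\zeta\frac{2k\varsigma}{1+\alpha}\mathbf e_j$, followed by the pairs of patches
\[
\zeta\frac{k\upsilon2^l}{1-\alpha}P_i(c^{(l)}),\qquad-\zeta\frac{k\upsilon2^l}{1-\alpha}P_i(c^{(l)})\qquad(0\le l<h,\ 1\le i\le k_0).
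\]
The law of $x$ is symmetric because of $\zeta$. The pairs cancel in $\bar Ax$, so $z=\zeta\varsigma\mathbf e_j$.

Let $s=\zeta w_j^*$. From $\sigma(t)+\sigma(-t)=(1-\alpha)|t|$ and Lemma~\ref{gadget},
\[
f_{w^*}(x)=\upsilon\big((E\bmod2^h)+sd/2\big)+\Gamma_0,\qquad\Gamma_0=\frac{1-\alpha}{1+\alpha}\varsigma+\upsilon\sum_l2^l\Gamma(c^{(l)}).
\]
The number $\Gamma_0$ can be computed from the encryptions without $w^*$.

To define the attack, draw $Y$ from its conditional law given $E_s=E$ in Lemma~\ref{couple}, and add $\upsilon(Y-E-sd/2)$ to the output. This has size at most $\theta$. It is nonzero with probability at most $\beta$ given $(j,\zeta,E,c^{(0)},\dots,c^{(h-1)})$, and hence also given $x$. Its conditional law given $x$ is therefore a legal attack. Whenever $E\in[0,2^h)$,
\begin{equation}\label{label}
v=\upsilon Y+\Gamma_0 .
\end{equation}

From $z=\zeta\varsigma\mathbf e_j$ we get $\E zz^\top=\varsigma^2I/r$ and $p_0\ge1/r$. By Jensen's inequality, $\E|\ell_u|\ge\E|\ip uz|=\varsigma\norm u_1/r$. Since $\E\ell_u^2=2\varsigma^2\norm u^2/r$, it follows that $\nu\le\sqrt{2r}$. Moreover,
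\[
\frac1k\sum_i\norm{A_ix}_\infty\le\varsigma\,2^hd^{O(1)},
\]
with an exponent that does not depend on $\beta$. By \eqref{lip}, $|\Delta_{w,w'}|$ is at most $2\norm{w-w'}_1$ times this quantity. Hence $\kappa\le2^hd^{O(1)}\le d^C/\beta$. The bounds on $k$ and $\norm x$ hold because $\beta\ge d^{-O(1)}$. This proves parts 1 and 2.

\subsection{The reduction}

\paragraph{Simulating samples}
Encryptions of zero suffice to generate samples without knowing $w^*$. Draw $j$, $\zeta$ and the triple $(E_+,E_-,Y)$ independently. For each $l$, let $b_\pm$ be the $l$th binary digit of $E_\pm\bmod2^h$. Take a fresh encryption $c$ of zero and, following \cite{ACPS}, set
\[
c^{(l)}=c+Q(b_++b_-)\mathbf e_0+Q\zeta(b_+-b_-)\mathbf e_j\pmod q .
\]
Then $\ip{c^{(l)}}{w^*}\equiv e+2Qb_s$, where $s=\zeta w_j^*$. Given $(j,\zeta,E_+,E_-,Y)$, the coordinates $1,\dots,2d$ of $c^{(l)}$ are still uniform and independent of $e$. So $c^{(l)}$ is a fresh encryption of $b_s$.

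Build $x$ from these encryptions and output the label $\upsilon Y+\Gamma_0$. By \eqref{label} with $E=E_s$, the result is within total variation distance $2e^{-d}$ of a true sample. All but $O(e^{-d})$ of the mass of $(E_+,E_-,Y)$ lies on $d^{O(1)}$ triples. After rounding their probabilities, the simulation is a circuit of polynomial size with error $O(e^{-d})$ per sample.

\paragraph{The distinguisher}
Suppose a learner uses $N=d^{O(1)}$ samples and meets the bound in part 3 with probability $\varepsilon$. We are given samples that are either as in Assumption~\ref{lwe} or uniform.

Form $S\subset\{1,\dots,2d\}$ by choosing one element uniformly from each pair $\{2i-1,2i\}$. Choose uniform signs $w_S^*$. Place the last $d$ entries of each given sample on the coordinates outside $S\cup\{0\}$, and its first entry on coordinate $0$. Fill the coordinates in $S$ with a uniform vector $c_S$, and subtract $\ip{c_S}{w_S^*}$ from coordinate $0$ modulo $q$.

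Use the resulting vectors as encryptions of zero in the simulation, and run the learner. Clip the coordinates of its output $\hat w$ to $[-1,1]$, which does not increase the distance to any point of $\mathcal W$. Accept if
\[
\Xi:=\frac1d\sum_{i\in S}(\hat w_i-w_i^*)^2\le1-\frac\gamma2 .
\]

\emph{Uniform samples.} The padded vectors are uniform and independent of $(S,w_S^*)$, so $\hat w$ is independent of $(S,w_S^*)$. Given $(\hat w,S)$, the $d$ terms of $\Xi$ are independent, lie in $[0,4]$, and have mean at least $1$. By Hoeffding's inequality, we accept with probability at most $e^{-\gamma^2d/32}$.

\emph{LWE samples.} Complete $w_S^*$ to $w^*\in\mathcal W$ using the LWE secret. Given $S$, the vector $w^*$ is uniform and the padded vectors are independent encryptions of zero under $w^*$. Their joint law does not depend on $S$, so $S$ is independent of $(w^*,\hat w)$. The learner succeeds with probability at least $\varepsilon-O(Ne^{-d})$. On success, for large $d$,
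\[
\frac{\norm{\hat w-w^*}^2}{2d}\le\frac r{2d}\cdot\frac{(1-\gamma)^2\beta^2\theta^2}{\varsigma^2}\le1-\gamma .
\]
Given $(w^*,\hat w)$, the variable $\Xi$ is an average of $d$ independent terms in $[0,4]$, and its mean is at most the left side. By Hoeffding's inequality, we accept with probability at least $\varepsilon-O(Ne^{-d})-e^{-\gamma^2d/32}$.

The distinguishing advantage is thus at least $\varepsilon-e^{-\Omega(d)}$. Assumption~\ref{lwe} forces $\varepsilon=d^{-\omega(1)}$, which proves part 3. \qed

\end{document}
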